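\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Majority Condition for Global Practical Synchronization in Kuramoto Networks with Uncertain Frequencies and Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of phase oscillators can be synchronized by pinning some of its nodes to a reference signal. Existing rules for choosing these input nodes are only sufficient and, for non-identical oscillators, restrict the initial phases. In this paper, we determine which input sets give a global guarantee when the damping coefficients are unknown and each intrinsic frequency is known only up to a bound that exceeds twice the strongest link at that node. For first-order dynamics on any undirected network, the frequencies synchronize from every initial state if and only if, at each non-input node, the coupling to the inputs exceeds the remaining coupling by at least the frequency bound. This majority condition also gives practical synchronization from almost every initial state. Discarding a null set of initial states does not weaken the condition on complete graphs, on networks whose neighborhoods have small overlaps, or on arbitrary networks if links between non-input nodes may fail. In these cases one violating node can act as a feedback controller for its neighbors and create an attracting unsynchronized orbit. Input selection is then exactly a submodular covering problem, and for integer couplings a greedy algorithm is within a logarithmic factor of the true optimum. For unit damping, we show that no input share below one half suffices, even with frequencies arbitrarily small relative to the degrees. We also extend the sufficient condition to second-order dynamics.
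\end{abstract}

\section{Introduction}
\label{sec:intro}
Generators in a power grid, clocks in a wireless network, and populations of neurons all have to hold a common frequency. A direct way to enforce this is to pin a set of input nodes to a reference and rely on the coupling to entrain the others. A large disturbance can leave the phases anywhere, so the inputs should work regardless of the initial state.

Clark, Alomair, Bushnell, and Poovendran \cite{clark} posed the problem of choosing the fewest inputs that synchronize a Kuramoto network from almost any initial state. They derived threshold conditions and expressed them as submodular constraints. Their conditions are sufficient and apply to a prescribed box of initial phases. Their optimality bounds therefore compare the selected set with other sets that pass the same test, and not with all sets that synchronize the network. They left open the necessity of threshold conditions and the treatment of second-order dynamics.

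We address both questions on the whole state space. For a non-input node $v$, let $b_v$ be its total coupling to the inputs, $c_v$ its total coupling to the other nodes, and $w_v$ a bound on its frequency offset. The condition that we study is
\begin{equation}
\label{eq:majority}
b_v\ \geq\ c_v+w_v \qquad \text{for every non-input node } v .
\end{equation}
Guarantees are required for all frequencies within the bounds and, unless stated otherwise, for all positive damping coefficients. We make the following contributions.
\begin{itemize}
\item We show that (\ref{eq:majority}) gives frequency synchronization from every initial state and practical synchronization from almost every one. With one more inequality at each node, the same holds with inertia. The conditions do not depend on the network size.
\item Our main result is a converse for first-order dynamics, which holds network by network. Assume that each $w_v$ exceeds twice the strongest link at $v$. Then (\ref{eq:majority}) is necessary for frequency synchronization from every state. It is necessary even for synchronization from \emph{almost} every state if the graph is complete, if its neighborhoods have small overlaps, or if links between non-input nodes may fail.
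\item For the model of \cite{clark}, in which every damping coefficient equals $1$, we show that $1/2$ is the sharp threshold for the share of input neighbors as the ratio of frequency to degree tends to zero.
\item Where the converse holds, the synchronizing input sets are exactly the solutions of a submodular covering constraint. For integer couplings, a greedy algorithm is within a logarithmic factor of the true minimum. On random regular graphs of large degree, with frequency bounds a small fixed fraction of the degree, that minimum is about half of the nodes.
\end{itemize}

The converse rests on the following mechanism. If $v$ violates (\ref{eq:majority}), its neighbors can nearly cancel the pull of the inputs by sitting opposite the reference phase, and then $v$ rotates. This arrangement of the neighbors may have arbitrarily many unstable directions, so one might expect it to matter only for a null set of initial states. However, if $v$ has small damping and is close to locking, its average force on the neighbors acts as a linear feedback. The gains of this feedback can be assigned through the intrinsic frequencies, and one node can stabilize all of the unstable directions.

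Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets out the model. Sufficiency is proved in Section \ref{sec:sufficient} and necessity in Section \ref{sec:necessary}. Section \ref{sec:submodular} treats input selection, and Section \ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}
The closest works are \cite{clark} and its continuation by Sahabandu et al.\ \cite{sahabandu}, which treats signed couplings by passivity. The latter also gives sufficient conditions only and, for non-identical frequencies, restricts the initial phase difference on each edge. Wang and Doyle \cite{wang} give lower bounds on the strength of a pacemaker that ensure synchronization. Their phase-locking result for non-identical oscillators requires the phases to lie within $\pi/2$ of the pacemaker.

For identical oscillators without inputs, global synchronization has been established on sufficiently dense graphs \cite{kassabov,lepsveridze} and on good expanders \cite{abdalla} by excluding spurious local minima of an energy. Non-identical frequencies allow periodic attractors, which such arguments do not detect. Generic initial data with non-identical frequencies have been studied for all-to-all coupling; see \cite{cho} and its references.

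Node-dependent damping is standard in power network models \cite{dorfler}. For the second-order model, regions of attraction are estimated in \cite{choi}, and global criteria based on periodic Lyapunov functions and cell structures appear in \cite{leonov,schiffer}. Our treatment of inertia borrows from this literature the device of separating a periodic function from its mean. We apply it one node at a time.

Stabilization by fast oscillation goes back to Kapitza's pendulum and vibrational control \cite{meerkov}. Here the oscillation is produced by a node of an autonomous network with symmetric, attractive coupling. We combine averaging with pole placement \cite{wonham} and the Fisher--Fuller theorem \cite{fisher}. The covering problem that results is a form of vector domination, for which logarithmic approximability is known \cite{wolsey,cicalese}. Our contribution is its equivalence with the dynamical problem.

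\section{Model and Preliminaries}
\label{sec:model}

\subsection{System Model}
Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and neighbor sets $N(v)$. The couplings satisfy $K_{uv}=K_{vu}>0$ on edges and $K_{uv}=0$ otherwise. We write $K(S,T)=\sum_{u\in S,z\in T}K_{uz}$, and $d_v=K(v,V)$ for the weighted degree.

Let $A\neq\emptyset$ be the set of inputs and $F=V\setminus A$. In a frame rotating with the reference, $\theta_u\equiv0$ for $u\in A$. The nodes $v\in F$ obey
\begin{equation}
\label{eq:model}
m_v\ddot\theta_v+D_v\dot\theta_v=\omega_v-\sum_{u\in V}K_{uv}\sin(\theta_v-\theta_u),
\end{equation}
with inertia $m_v\geq0$, damping $D_v>0$, and constant frequency offset $\omega_v$. The state consists of the phases and of the velocities of the nodes with $m_v>0$. The system is \emph{first-order} if all $m_v=0$. The model of \cite{clark} is first-order with all $D_v=1$. We set
\[
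b_v=K(v,A),\qquad c_v=K(v,F).
\]
For real-valued phases, the right-hand side of (\ref{eq:model}) equals $-\partial_v\Phi$, where
\[
\Phi(\theta)=-\sum_{v\in F}\omega_v\theta_v-\sum_{\{u,v\}\in E}K_{uv}\cos(\theta_v-\theta_u).
\]

\subsection{Definitions of Synchronization}
\begin{definition}
A trajectory achieves \emph{frequency synchronization} if $\dot\theta(t)\to0$. It achieves \emph{$\gamma$-practical synchronization} if it converges to an equilibrium whose phases all lie in $[-\gamma,\gamma]$ modulo $2\pi$.
\end{definition}

Fix bounds $w_v>0$. We call $\omega$ \emph{admissible} if $|\omega_v|<w_v$ for all $v\in F$.

\begin{definition}
The set $A$ is \emph{globally synchronizing} if, for all admissible $\omega$ and all positive dampings, the first-order system achieves frequency synchronization from every initial state. It is \emph{almost globally synchronizing} if, for each such choice of parameters, this holds from Lebesgue-almost every initial state.
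\end{definition}

\begin{definition}
\label{def:overlap}
The network has \emph{small overlaps} if there is $\epsilon\in(0,1]$ such that $w_v\geq\epsilon d_v$ for all $v$ and
\begin{equation}
\label{eq:overlap}
K\big(u,N(v)\cup\{v\}\big)<\epsilon^2d_u/4\qquad\text{for all }u\neq v .
\end{equation}
\end{definition}

For unit couplings and fixed $\epsilon$, (\ref{eq:overlap}) holds for hypercubes and for graphs without $4$-cycles once the minimum degree is large. It also holds with high probability for random regular graphs of large fixed degree, in which no two nodes have three common neighbors.

\subsection{Preliminary Results}
We use four standard facts. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

(P1) Let $z(t)$, $t\ge0$, be a bounded $C^1$ curve and $\Psi$ a real analytic function. If $\frac{d}{dt}\Psi(z)\leq-c(|\nabla\Psi(z)|^2+|\dot z|^2)$ for some $c>0$, then $z(t)$ converges. This is \L{}ojasiewicz's theorem in the form of \cite{absil}.

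(P2) For a smooth flow, the initial states that converge to an equilibrium having an eigenvalue with positive real part form a null set. This follows from the center-stable manifold theorem \cite{shub} by covering these equilibria with countably many neighborhoods.

(P3) If $\Lambda$ is a real diagonal matrix with distinct diagonal entries and the vector $p$ has no zero entry, then $(\Lambda,p)$ is controllable. Hence $\Lambda+pk^T$ is Hurwitz for some $k$ \cite{wonham}.

(P4) If all leading principal minors of $-M$ are positive, then $D^{-1}M$ is Hurwitz for some positive diagonal matrix $D$ \cite{fisher,ballantine}.

\section{Sufficient Conditions for Global Practical Synchronization}
\label{sec:sufficient}
This section treats first- and second-order nodes together.

\begin{theorem}
\label{thm:sufficient}
Suppose that $b_v>c_v+|\omega_v|$ for all $v\in F$, and let $\alpha_v=\arccos\big((c_v+|\omega_v|)/b_v\big)$. Suppose also that each node with $m_v>0$ satisfies
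\begin{equation}
\label{eq:inertia}
|\omega_v|<\max\left\{\frac{D_v^2\alpha_v^2}{\pi m_v},\ \frac{D_v\,\alpha_v^{5/2}}{8}\sqrt{\frac{b_v}{m_v}}\right\}.
\end{equation}
Then every trajectory of (\ref{eq:model}) converges to an equilibrium. Almost every trajectory achieves $\gamma$-practical synchronization, where $\gamma=\arcsin\max_{v\in F}(|\omega_v|/b_v)$.
\end{theorem}

We first show that a node dissipates more energy in a revolution than its own frequency supplies, whatever its neighbors do. Phases are real-valued, and $O(1)$ denotes a quantity that stays bounded along the given trajectory. The velocities are bounded, because the right-hand side of (\ref{eq:model}) is bounded.

\begin{lemma}
\label{lem:dissipation}
Under the hypotheses of Theorem \ref{thm:sufficient}, there is $\kappa<1$ such that, for all $v\in F$,
\[
\omega_v\big(\theta_v(t)-\theta_v(0)\big)\leq\kappa\int_0^tD_v\dot\theta_v^2\,ds+O(1).
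\]
\end{lemma}

\begin{IEEEproof}
Drop the index $v$. The node satisfies $m\ddot\theta+D\dot\theta=\omega-b\sin\theta+e(t)$ with $|e(t)|\leq c$. By reflection we may assume $\omega\geq0$.

If $m=0$, then $\dot\theta<0$ when $\theta\equiv\pi/2$ and $\dot\theta>0$ when $\theta\equiv-\pi/2$ modulo $2\pi$. So $\theta$ is bounded and the claim holds.

Let $m>0$. The function $\mu(\theta)=b\sin\theta-c-\omega$ is nonnegative on the arc $|\theta-\pi/2|\leq\alpha$. Fix $a\in(0,1]$, and let $\phi\geq0$ be a periodic $C^1$ function supported on this arc, with $\phi'\leq a$. Then
\begin{align*}
\frac{d}{dt}\big(D\phi(\theta)\dot\theta\big)
&\leq aD\dot\theta^2-\frac Dm\phi\mu-\frac{D^2}{m}\phi\dot\theta\\
&\leq D\dot\theta^2-q(\theta)\dot\theta ,
\end{align*}
where
\[
q=\frac{D^2}{m}\phi+2D\sqrt{(1-a)\phi\mu/m}.
\]
The second step applies the arithmetic--geometric mean inequality to $(1-a)D\dot\theta^2+(D/m)\phi\mu$. Let $\bar q$ be the mean of $q$ over a period. A primitive of $q-\bar q$ is bounded, so integration gives
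\[
\bar q\,\big(\theta(t)-\theta(0)\big)\leq\int_0^tD\dot\theta^2\,ds+O(1).
\]
It suffices to choose $a$ and $\phi$ with $\bar q>\omega$, and to multiply by $\omega/\bar q$.

Put $x=\theta-\pi/2$. The constraint on $\phi'$ is one-sided, so $\phi$ can approximate the sawtooth $a(x+\alpha)\mathbf 1_{|x|<\alpha}$ pointwise and boundedly. For $a=1$, the mean $\bar q$ tends to $D^2\alpha^2/(\pi m)$. For $a=1/2$, we use $\mu=b(\cos x-\cos\alpha)\geq b(\alpha^2-x^2)/\pi$, which holds because $\alpha\le\pi/2$. The limit of $\bar q$ is then at least
\[
\frac{D}{2\pi}\sqrt{\frac{b}{\pi m}}\int_{-\alpha}^{\alpha}(\alpha+x)\sqrt{\alpha-x}\,dx
=\frac{8\sqrt2\,D\alpha^{5/2}}{15\pi^{3/2}}\sqrt{\frac bm}.
\]
The numerical factor exceeds $1/8$. By (\ref{eq:inertia}), one of the two choices works.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sufficient}]
The energy $\sum_v\frac12m_v\dot\theta_v^2+\Phi(\theta)$ has derivative $-\sum_vD_v\dot\theta_v^2$. Hence
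\[
\sum_v\int_0^tD_v\dot\theta_v^2\,ds=\sum_v\omega_v\big(\theta_v(t)-\theta_v(0)\big)+O(1).
\]
By Lemma \ref{lem:dissipation}, $\dot\theta$ is square integrable. It is also Lipschitz, so $\dot\theta\to0$. Since $\ddot\theta$ is Lipschitz, $\ddot\theta\to0$ as well, and therefore $\nabla\Phi(\theta(t))\to0$. When $\theta_v\equiv\pm\pi/2$ we have $|\partial_v\Phi|\geq b_v-c_v-|\omega_v|>0$. Each phase thus eventually avoids these values, and the trajectory is bounded.

Consider the analytic function of the state
\[
\Psi=\sum_v\tfrac12m_v\dot\theta_v^2+\Phi+\eta\sum_vm_v\dot\theta_v\,\partial_v\Phi .
\]
If $m_v>0$, the derivative of $m_v\dot\theta_v\partial_v\Phi$ is at most $-\frac12(\partial_v\Phi)^2+C|\dot\theta|^2$ for a constant $C$. If $m_v=0$, then $\partial_v\Phi=-D_v\dot\theta_v$. For small $\eta>0$ it follows that $\dot\Psi\leq-c(|\dot\theta|^2+|\nabla\Phi|^2)$ with $c>0$. Both $\nabla\Psi$ and the derivative of the state are bounded by a multiple of $|\dot\theta|+|\nabla\Phi|$. By (P1), the trajectory converges to an equilibrium $\theta^*$.

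Let $H=\nabla^2\Phi(\theta^*)$. If $H$ has a negative eigenvalue, the symmetric matrix $\mathrm{diag}(s^2m_v+sD_v)+H$ is singular for some $s>0$, because it is positive definite for large $s$. This $s$ is an eigenvalue of the linearization. By (P2), $H$ is positive semidefinite for almost every initial state.

Assume this, and put $Z_v=\sum_uK_{uv}e^{i\theta_u^*}$. Then $Z_ve^{-i\theta_v^*}=H_{vv}-i\omega_v$, so
\[
H_{vv}\cos\theta_v^*+\omega_v\sin\theta_v^*=\mathrm{Re}\,Z_v\geq b_v-c_v>|\omega_v|.
\]
As $H_{vv}\geq0$, we get $\cos\theta_v^*>0$. Represent all phases in $(-\pi/2,\pi/2)$, and let $v\in F$ have the largest one. Then $\sin(\theta_v^*-\theta_u^*)\geq0$ for $u\in F$, so $b_v\sin\theta_v^*\leq\omega_v$ and $\theta_v^*\leq\gamma$. The smallest phase is treated symmetrically.
\end{IEEEproof}

A condition such as (\ref{eq:inertia}) cannot be avoided. A node with $c_v=0$ is a damped pendulum. As $D_v\to0$, the threshold on $|\omega_v|$ for an attracting rotation is asymptotic to $(4/\pi)D_v\sqrt{b_v/m_v}$ \cite{guckenheimer}. In that limit (\ref{eq:inertia}) is within a factor of $4$ of the exact threshold.

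\section{Necessity of the Majority Condition}
\label{sec:necessary}
From here on the dynamics are first-order. We state the main result, show how a rotating node produces feedback, and then construct a stabilizing feedback in each case.

\subsection{Statement of the Main Result}
\begin{theorem}
\label{thm:main}
Assume that
\begin{equation}
\label{eq:links}
2K_{uv}<w_v\qquad\text{for all }u,v\in V .
\end{equation}
For every input set $A$, the following are equivalent.
\begin{enumerate}
\item[(a)] The majority condition (\ref{eq:majority}) holds.
\item[(b)] $A$ is globally synchronizing.
\item[(c)] $A$ is almost globally synchronizing after the deletion of any set of links between non-input nodes.
\end{enumerate}
If the network is a complete graph with unit couplings, or has small overlaps, these are also equivalent to:
\begin{enumerate}
\item[(d)] $A$ is almost globally synchronizing.
\end{enumerate}
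When (a) holds, for all admissible $\omega$ and all dampings, almost every trajectory achieves $\gamma$-practical synchronization with $\sin\gamma=\max_{v\in F}2w_v/(d_v+w_v)$.
\end{theorem}

For unit couplings and $w_v=\epsilon d_v$, assumption (\ref{eq:links}) says only that the minimum degree exceeds $2/\epsilon$, and the resulting accuracy satisfies $\sin\gamma<2\epsilon$.

\subsection{Feedback from a Rotating Node}
Fix $v\in F$. Let $W=F\setminus\{v\}$, $N=N(v)\cap F$, and $Y=W\setminus N$. For a set $X\subseteq N$, let $x^0\in\mathbb R^W$ equal $\pi$ on $X$ and $0$ elsewhere. Define
\[
\sigma_u=\cos x_u^0,\qquad p_u=K_{uv}\sigma_u,\qquad f_0=b_v+\sum_{u\in W}p_u ,
\]
and $\Sigma=\mathrm{diag}(\sigma_u)$. The force on $u\in W$ from all nodes other than $v$ is
\[
g_u(x)=-b_u\sin x_u-\sum_{z\in W}K_{uz}\sin(x_u-x_z).
\]
It vanishes at $x^0$. Its Jacobian there is the symmetric matrix $L$ given by
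\begin{equation}
\label{eq:L}
y^TLy=-\sum_{u\in W}b_u\sigma_uy_u^2-\!\!\sum_{\{u,z\}\subseteq W}\!\!K_{uz}\sigma_u\sigma_z(y_u-y_z)^2 .
\end{equation}
A \emph{rotating orbit} is a periodic orbit on the torus along which $\dot\theta_v>0$.

\begin{proposition}
\label{prop:feedback}
Suppose that $0<f_0<w_v$ and that $K_{uv}<w_u$ for all $u\in W$.
\begin{enumerate}
\item[(i)] For some admissible $\omega$ and some dampings, there is a rotating orbit.
\item[(ii)] Let $D=\mathrm{diag}(D_u)_{u\in W}$ be positive. Let $k\in\mathbb R^W$ vanish on $Y$, with $\sum_uk_u=0$ if $b_v=0$. If $D^{-1}(L+pk^T)$ is Hurwitz, then for some admissible $\omega$ and all sufficiently small $D_v$ there is an exponentially attracting rotating orbit.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Write $\theta=\theta_v$, $\delta=D_v$, and $x=(\theta_u)_{u\in W}$. Near $x^0$, define $r(x)>0$ and $\psi(x)$ by
\[
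re^{i\psi}=b_v+\sum_{u\in W}K_{uv}e^{ix_u},
\]
so that $r(x^0)=f_0$ and $\psi(x^0)=0$. The system is
\begin{align*}
\delta\dot\theta&=\omega_v-r\sin(\theta-\psi)=:\nu(x,\theta),\\
D_u\dot x_u&=\omega_u+g_u(x)+K_{uv}\sin(\theta-x_u).
\end{align*}

\emph{The return map.} Where $r<\omega_v$, we have $\nu>0$ and may use $\theta$ as the independent variable. Put
\[
\Omega=\sqrt{\omega_v^2-r^2},\qquad h(r)=\frac{\omega_v-\Omega}{r}\in(0,1).
\]
Then $\int_0^{2\pi}d\theta/\nu=2\pi/\Omega$. Under the probability density $\Omega/(2\pi\nu)$, the mean of $\nu$ is $\Omega$, so the mean of $\sin(\theta-\psi)$ is $h$. The mean of $\cos(\theta-\psi)$ is $0$. Hence one revolution of $\theta$ maps $x$ to $x+\delta R(x,\delta)$, where $R$ is smooth in $(x,\delta,\omega)$ up to $\delta=0$, and
\begin{align*}
R(x,0)&=(2\pi/\Omega)\,D^{-1}\Gamma(x),\\
\Gamma_u(x)&=\omega_u+g_u(x)+K_{uv}\,h(r)\cos(x_u-\psi).
\end{align*}
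Zeros of $R(\cdot,\delta)$ with $\delta>0$ give rotating orbits.

\emph{Proof of (i).} Fix $D=I$ and $\omega_v\in(f_0,w_v)$. We have $R(x^0,0)=0$ for the admissible choice $\omega_u=-p_uh(f_0)$. The derivative of $R(x^0,0)$ with respect to $(\omega_u)_{u\in W}$ is invertible. By the implicit function theorem, for small $\delta$ there are nearby frequencies with $R(x^0,\delta)=0$.

\emph{Proof of (ii).} Let $a=-\sum_uk_u/b_v$ if $b_v>0$, and $a=0$ otherwise. Put $\xi_u=a-k_u/p_u$ on $N$ and $\xi_u=0$ on $Y$. In both cases
\[
p^T\xi=a(f_0-b_v)-\sum_uk_u=af_0 .
\]
For small $\eta>0$, set
\[
x^\eta=x^0+\eta\xi,\qquad \omega_v=\sqrt{r(x^\eta)^2+\eta^2},
\]
and choose the remaining frequencies so that $\Gamma(x^\eta)=0$. At $x^\eta$ we have $\Omega=\eta$. As $\eta\to0$, we have $h\to1$, $\omega_v\to f_0$, and $\omega_u\to-p_u$. So $\omega$ is admissible for small $\eta$.

We now compute the Jacobian $\Gamma'(x^\eta)$, with the frequencies held fixed. At $x^\eta$,
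\begin{align*}
\psi&=\eta\,p^T\xi/f_0+O(\eta^2)=\eta a+O(\eta^2),\\
\frac{\partial r}{\partial x_z}&=K_{zv}\sin(\psi-x_z^\eta)=\eta k_z+O(\eta^2),\\
h'(r)&=\frac1\Omega-\frac hr=\frac1\eta+O(1).
\end{align*}
Also $K_{uv}\cos(x_u^\eta-\psi)\to p_u$. The terms obtained by differentiating the cosine tend to zero, because $\sin(x_u^\eta-\psi)\to0$ and $\nabla\psi$ is bounded. Therefore
\[
\Gamma'(x^\eta)\longrightarrow L+pk^T\qquad(\eta\to0).
\]
Fix $\eta$ so small that $\omega$ is admissible and $D^{-1}\Gamma'(x^\eta)$ is Hurwitz. For small $\delta$, the implicit function theorem gives a fixed point of the return map near $x^\eta$. The derivative of the map there is
\[
I+\delta\,(2\pi/\eta)\,D^{-1}\Gamma'(x^\eta)+o(\delta),
\]
whose eigenvalues lie strictly inside the unit circle for small $\delta$.
\end{IEEEproof}

An attracting rotating orbit has an open basin on which frequency synchronization fails. It remains to supply $X$, $D$, and $k$.

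\begin{lemma}
\label{lem:signs}
Assume (\ref{eq:links}) and $b_v<c_v+w_v$. Then some $X\subseteq N$ gives $0<f_0<w_v$. If $b_v=0$ and $4K_{uv}<w_v$ for all $u$, then $|X|$ can be taken even.
\end{lemma}

\begin{IEEEproof}
Add the nodes of $N$ to $X$ one at a time. The value $f_0=d_v-2K(v,X)$ decreases from $d_v>0$ to $b_v-c_v<w_v$ in steps smaller than $w_v$. The first value below $w_v$ is therefore positive. For the second claim, add nodes in pairs. At most one node is left over, so the last value is at most $-d_v+2\max_uK_{uv}<w_v$, and the same argument applies.
\end{IEEEproof}

\subsection{Stabilization in Networks with Small Overlaps}
The feedback $pk^T$ involves only the neighbors of $v$. With small overlaps, either the network cannot lock for some admissible frequencies, or the more distant nodes need no feedback.

\begin{proposition}
\label{prop:overlap}
If the network has small overlaps and (\ref{eq:majority}) fails, then $A$ is not almost globally synchronizing.
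\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Cuts.} Suppose that some $T\subseteq F$ has $K(T,V\setminus T)<\sum_{u\in T}w_u$. Choose $\omega_u$ close to $w_u$ on $T$. The internal forces cancel, so $\sum_{u\in T}D_u\dot\theta_u$ is bounded below by a positive constant and no trajectory synchronizes. We may therefore assume
\begin{equation}
\label{eq:cut}
K(T,V\setminus T)\geq\sum_{u\in T}w_u\geq\epsilon\sum_{u\in T}d_u\qquad(T\subseteq F).
\end{equation}
For $y\in\mathbb R^V$ supported on $F$, let $Q(y)=\sum_{\{u,z\}\in E}K_{uz}(y_u-y_z)^2$. As in Cheeger's inequality, we apply (\ref{eq:cut}) to the level sets of $y^2$ and then use Cauchy--Schwarz:
\[
\epsilon\sum_ud_uy_u^2\leq\!\!\sum_{\{u,z\}\in E}\!\!K_{uz}|y_u^2-y_z^2|\leq\Big(2Q(y)\sum_ud_uy_u^2\Big)^{1/2}.
\]
Hence $Q(y)\geq(\epsilon^2/2)\sum_ud_uy_u^2$.

Let $v$ violate (\ref{eq:majority}). By (\ref{eq:cut}), $d_v\geq w_v$, so $c_v>0$ and $N\neq\emptyset$. Definition \ref{def:overlap} implies $4K_{uz}<w_z$ for all $u,z$. Choose $X$ by Lemma \ref{lem:signs}, with $|X|$ even if $b_v=0$.

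\emph{Step 2: Signs of $L$.} If $y\neq0$ is supported on $W\setminus X$, then (\ref{eq:L}), Step 1, and (\ref{eq:overlap}) give
\[
-y^TLy=Q(y)-\sum_u\big(2K(u,X)+K_{uv}\big)y_u^2>0 .
\]
If $y\neq0$ is supported on $X$, then
\[
y^TLy\geq\sum_u\big(d_u-K_{uv}-3K(u,X)\big)y_u^2>0 .
\]
In $y^T\Sigma Ly$, the cross terms between $X$ and $W\setminus X$ cancel because $L$ is symmetric. So $y^T\Sigma Ly<0$ for all nonzero $y\in\mathbb R^W$. In particular, $L_{YY}$ is negative definite.

Let $S=L_{NN}-L_{NY}L_{YY}^{-1}L_{YN}$, and restrict $\Sigma$, $p$, and $k$ to $N$ when they appear with $S$. Extending $y\in\mathbb R^N$ to $W$ so that $(Ly)_Y=0$ shows that
\begin{equation}
\label{eq:S}
y^T\Sigma Sy<0\qquad(0\neq y\in\mathbb R^N).
\end{equation}
This has two consequences for each nonempty $T\subseteq N$. First, $\det(-\Sigma_{TT}S_{TT})>0$, so $\det(-S_{TT})$ has the sign of $\prod_{u\in T}\sigma_u$. Second, $y=S_{TT}^{-1}p_T$ has a negative entry, because (\ref{eq:S}) gives $\sum_{u\in T}K_{uv}y_u<0$.

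\emph{Step 3: Assigning the minors.} For an ordering $1,\ldots,\ell$ of $N$, let $S_j$ be the leading $j\times j$ block of $S$. Let $y^j=S_j^{-1}(p_1,\ldots,p_j)^T$, padded with zeros. By Step 2, we can choose the ordering, from the last node backwards, so that $y^j_j<0$ for every $j$. Put
\[
s_j=1+k^Ty^j,\qquad j=1,\ldots,\ell .
\]
This system is triangular in $k$ with nonzero diagonal, so the numbers $s_j$ can be prescribed arbitrarily.

List $Y$ before $N$. The leading principal minors of $-(L+pk^T)$ are those of $-L_{YY}$, followed by
\[
\det(-L_{YY})\det(-S_j)\,s_j,\qquad j=1,\ldots,\ell .
\]
They are all positive if
\begin{equation}
\label{eq:signs}
\mathrm{sign}\,s_j=\sigma_1\cdots\sigma_j,\qquad j=1,\ldots,\ell .
\end{equation}
In that case (P4) gives $D$ such that $D^{-1}(L+pk^T)$ is Hurwitz. If $b_v>0$, Proposition \ref{prop:feedback}(ii) now completes the proof.

\emph{Step 4: The case $b_v=0$.} We must satisfy (\ref{eq:signs}) together with $\sum_uk_u=0$. Since $(L\mathbf 1)_u=-\sigma_ub_u$,
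\[
S\mathbf 1=-\Sigma\beta,\qquad \beta=b_N+K_{NY}(-L_{YY})^{-1}b_Y .
\]
We claim that $\beta$ is entrywise positive. The matrix $-L_{YY}$ is positive definite with off-diagonal entries $-K_{uz}$. Its inverse is therefore entrywise positive on each connected component of the graph induced on $Y$. Each such component has a link to an input, since otherwise (\ref{eq:overlap}) contradicts (\ref{eq:cut}). So $(-L_{YY})^{-1}b_Y$ is positive. By (\ref{eq:overlap}), each node of $N$ has a neighbor in $A\cup Y$, which proves the claim.

Let $(k^0)^T$ be the first row of $S$ multiplied by $-1/p_1$. Then
\[
1+(k^0)^Ty^j=0\ \text{ for all }j,\qquad \mathbf 1^Tk^0=\beta_1/K_{1v}>0 .
\]
For $\zeta>0$, determine $k_1,\ldots,k_{\ell-1}$ by $s_j=\zeta\sigma_1\cdots\sigma_j$ for $j<\ell$, and determine $k_\ell$ by $\sum_uk_u=0$. As $\zeta\to0$, we have $k_j\to k_j^0$ for $j<\ell$ and $k_\ell\to k_\ell^0-\mathbf 1^Tk^0$. Hence
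\[
s_\ell\longrightarrow-(\mathbf 1^Tk^0)\,y^\ell_\ell>0 .
\]
As $|X|$ is even, $\sigma_1\cdots\sigma_\ell=1$. Thus (\ref{eq:signs}) holds for small $\zeta$, and (P4) and Proposition \ref{prop:feedback}(ii) apply.
\end{IEEEproof}

\subsection{Proof of the Main Result}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Suppose that (a) holds. Every admissible $\omega$ satisfies $b_v>c_v+|\omega_v|$, and deleting links between non-input nodes only decreases $c_v$. The proof of Theorem \ref{thm:sufficient} does not use connectivity, so that theorem gives (b), (c), and (d). The value of $\gamma$ follows from $b_v\geq(d_v+w_v)/2$.

Now suppose that (a) fails at $v$, and take $X$ from Lemma \ref{lem:signs}. By Proposition \ref{prop:feedback}(i), (b) fails.

We show that (c) fails. If some $u\in F$ has $b_u=0$, delete all its links and give it a nonzero frequency. Otherwise, delete all links within $W$. Then $L=-\mathrm{diag}(b_u\sigma_u)$ has nonzero diagonal entries, which are negative on $Y$. Choose $D$ so that the diagonal entries of $D^{-1}L$ are distinct. Applying (P3) on $N$ gives $k$, vanishing on $Y$, such that $D^{-1}(L+pk^T)$ is Hurwitz. Proposition \ref{prop:feedback}(ii) then gives an attracting rotating orbit.

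For the complete graph, $Y=\emptyset$, $b_v=|A|>0$, and $p=\sigma$. Equation (\ref{eq:L}) gives $L=pp^T-f_0\Sigma$. The term $pp^T$ can be absorbed into $pk^T$, and $-f_0\Sigma$ is diagonal and invertible. The preceding argument thus applies with no links deleted, and (d) fails. For networks with small overlaps, (d) fails by Proposition \ref{prop:overlap}.
\end{IEEEproof}

For (c) and for the complete graph, the dampings on $W$ can be taken arbitrarily close to $1$. Only the violating node needs a small damping.

\subsection{Networks with Unit Damping}
When all dampings equal $1$, a node of high degree can take the role of the node with small damping. By Theorem \ref{thm:sufficient}, if $b_v\geq\rho d_v$ with $\rho>1/2$, then all frequencies with $|\omega_v|<(2\rho-1)d_v$ are tolerated. Below $1/2$ there is no such tolerance.

\begin{theorem}
\label{thm:unit}
For every $\rho<1/2$ and $\epsilon>0$, there are a connected graph with unit couplings and unit dampings, an input set, and frequencies with the following properties. Every non-input node has $b_v\geq\rho d_v$ and $|\omega_v|<\epsilon d_v$, and frequency synchronization fails on a nonempty open set of initial states.
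\end{theorem}

\begin{IEEEproof}
We may assume that $\epsilon$ is rational. Choose an even integer $c>4$ so large that $b=c-\lceil3\sqrt c\,\rceil$ is positive, $b\geq\rho(b+c+1)$, and $\epsilon(b+c+1)>1$. For all large $M$ there is a $c$-regular graph $G_0$ on $M$ nodes whose second adjacency eigenvalue is at most $2\sqrt c+1$ \cite{friedman}. On the subspace orthogonal to $\mathbf 1$, the eigenvalues of its Laplacian $\mathcal L$ exceed $b+1$.

Take $M$ with $\epsilon M$ an integer. Add $(1+\epsilon)M$ inputs, and join each node of $G_0$ to $b$ of them. Add a non-input node $v$ joined to all other nodes. Every non-input node then has at least a fraction $\rho$ of its links going to inputs.

The states in which all nodes of $G_0$ share a phase $x$ form an invariant set if these nodes share a frequency $\omega'$. On this set,
\begin{align*}
\dot x&=\omega'-b\sin x+\sin(\theta_v-x),\\
M^{-1}\dot\theta_v&=\omega_v/M-(1+\epsilon)\sin\theta_v+\sin(x-\theta_v).
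\end{align*}
This is a network with two non-input nodes, one of which has damping $1/M$. Apply Proposition \ref{prop:feedback}(ii) with $p=-1$, $f_0=\epsilon$, $L=b$, and $k=b+1$. For large $M$, it gives an exponentially attracting rotating orbit with $|\omega'|<\epsilon(b+c+1)$ and $|\omega_v|<2\epsilon M<\epsilon d_v$.

A perturbation $y\perp\mathbf 1$ of the phases in $G_0$ decouples in the linearization and obeys
\[
\dot y=-\big(b\cos x+\cos(\theta_v-x)\big)y-\mathcal Ly .
\]
It decays exponentially, so the orbit is attracting in the full state space.
\end{IEEEproof}

\subsection{Example}
Consider the complete graph with unit couplings, $n$ large, and $w_v=3$ for all $v$. With five inputs, the box $\|\theta\|_\infty\leq\pi/4$ is positively invariant, since $5\sin(\pi/4)>3$. The potential $\Phi$ is strictly convex there, so five inputs synchronize the network from every state in the box, for all admissible frequencies and all dampings. By Theorem \ref{thm:main}, the least number of inputs that does so from almost every state on the torus is exactly $\lceil n/2\rceil+1$.

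\section{Submodular Optimization Approach to Input Selection}
\label{sec:submodular}
Assume (\ref{eq:links}), and let $\mathrm{OPT}$ be the minimum size of a globally synchronizing set. By Theorem \ref{thm:main}, this is also the minimum for almost global synchronization under link failures. On complete graphs and networks with small overlaps, it is the minimum for almost global synchronization without link failures.

\subsection{Selecting a Minimum-Size Input Set}
For integer couplings, let $\tau_v=\min\{\lceil(d_v+w_v)/2\rceil,\,d_v+1\}$ and
\[
J(A)=\sum_{v\in V}\min\big\{\tau_v,\ K(v,A)+\tau_v\mathbf 1_{v\in A}\big\}.
\]
The \emph{greedy algorithm} starts from the empty set. It repeatedly adds a node that increases $J$ the most, and stops when $J(A)=\sum_v\tau_v$.

\begin{theorem}
\label{thm:greedy}
For integer couplings satisfying (\ref{eq:links}), the function $J$ is monotone and submodular, and $A$ is globally synchronizing if and only if $J(A)=\sum_v\tau_v$. With $\Delta=\max_vd_v$, the greedy algorithm returns such a set of size at most
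\[
\big(1+\ln(2\Delta+1)\big)\,\mathrm{OPT}.
\]
For some constant $c>0$, approximating $\mathrm{OPT}$ within a factor $c\ln\Delta$ on this class is NP-hard.
\end{theorem}

\begin{IEEEproof}
Each summand of $J$ is a truncated nonnegative modular function, and so is monotone and submodular. It equals $\tau_v$ exactly when $v\in A$ or $b_v\geq(d_v+w_v)/2$. The latter inequality is the one in (\ref{eq:majority}), so Theorem \ref{thm:main} gives the equivalence. For an integer-valued monotone submodular function with $J(\emptyset)=0$, the greedy cover is within a factor $1+\ln\max_uJ(\{u\})$ of the smallest cover \cite{wolsey}. Here $J(\{u\})\leq2d_u+1$.

For hardness, take a set cover instance with $M$ sets and elements in total. Create a node for each set and each element, and join them by unit links according to membership. Add four anchor nodes, each joined to all set and element nodes with weight $M$. Give each anchor a bound larger than both its degree and $2M$, which forces it to be an input. Give each set node the bound $3M$, so that it satisfies (\ref{eq:majority}) once the anchors are inputs. Give an element lying in $r$ sets the bound $4M-r+1$. It then satisfies (\ref{eq:majority}) exactly when one of those sets is an input. These bounds satisfy (\ref{eq:links}).

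An element chosen as an input can be replaced by a set containing it. Hence $\mathrm{OPT}$ equals the minimum cover size plus four. Since $\Delta=O(M^2)$, the claim follows from the NP-hardness of approximating set cover within a constant multiple of $\ln M$ \cite{dinur}.
\end{IEEEproof}

\subsection{Number of Inputs Required}
\begin{corollary}
\label{cor:count}
Let $G$ have unit couplings and minimum degree $d>2/\epsilon$, and let $w_v=\epsilon d_v$ with $0<\epsilon<1$. Then
\[
\frac{\mathrm{OPT}}n\leq\frac{1+\epsilon}2+\sqrt{\frac{\ln d}{4d}}+\frac1{\sqrt d}.
\]
If $G$ is $d$-regular with least adjacency eigenvalue $-\lambda d$, then
\[
\frac{\mathrm{OPT}}n\geq\max\left\{\frac13,\ \frac{1+\epsilon}{2(1+\lambda)}\right\}.
\]
\end{corollary}

\begin{IEEEproof}
Select each node independently with probability $(1+\epsilon)/2+\sqrt{\ln d/(4d)}$; if this exceeds $1$, the bound is trivial. By Hoeffding's inequality, a node $v$ has fewer than $(1+\epsilon)d_v/2$ selected neighbors with probability at most $d^{-1/2}$. Adding all such nodes gives a set satisfying (\ref{eq:majority}), whose expected size obeys the upper bound.

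For the lower bound, (\ref{eq:majority}) gives $K(F,A)\geq(1+\epsilon)d|F|/2$. On the other hand, $K(F,A)\leq d|A|$. Also $K(F,A)\leq(1+\lambda)d|A||F|/n$, because the largest Laplacian eigenvalue is $(1+\lambda)d$.
\end{IEEEproof}

Fix $\epsilon$ and a large $d$. With high probability as $n\to\infty$, a random $d$-regular graph has small overlaps and $\lambda=O(d^{-1/2})$ \cite{friedman}. Its smallest almost globally synchronizing set therefore has size
\[
\left(\frac{1+\epsilon}{2}+O\Big(\sqrt{\tfrac{\ln d}{d}}\Big)\right)n .
\]
With identical frequencies, the same graph synchronizes with no inputs \cite{abdalla}.

\section{Conclusions and Future Work}
\label{sec:conclusion}
We studied input selection for Kuramoto networks with unknown damping and bounded frequency offsets. For first-order dynamics under (\ref{eq:links}), the majority condition characterizes frequency synchronization from every initial state. It also characterizes synchronization from almost every state on complete graphs, on networks with small overlaps, and on all networks subject to failures of links between non-input nodes. In these cases the submodular formulation is exact, so its optimality bound refers to the true minimum.

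Three questions remain open. We do not know whether (d) in Theorem \ref{thm:main} implies (a) on every network satisfying (\ref{eq:links}). For unit damping, Theorem \ref{thm:unit} shows that $1/2$ is the sharp universal threshold, but it does not characterize the synchronizing sets of a given network, which may be smaller. Finally, the second-order condition (\ref{eq:inertia}) is only sufficient, and its exact form is not known.

\end{document}
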